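# The Value of Nonlinear Reputation in Repeated Crowdsensing with Costly Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator hires a sensor for $N$ stages. She can commit to payments, but not to verifying his reports. Dobakhshari, Naghizadeh, Liu, and Gupta found that linearly weighted reputations earn her no more than instant payments. We ask what she gains when the payment is a polynomial of degree $d$ in the sensor's record.

We consider binary effort, no discounting, and nonnegative monotone payments. The benefit $S$, effort cost $b$, and verification cost $C$ satisfy $S>b\ge 2\sqrt{SC}$. Among equilibria in which neither verification nor shirking is ever certain, the least loss relative to the first best is $(4+o(1))\,SCN/(bd^2)$ as $d\to\infty$ with $d^2\ln d=o(N)$. A reputation function built from Legendre polynomials attains this loss in its unique public perfect equilibrium. Over all Nash equilibria, the least loss has order $\min\{\sqrt N,N/d^2\}$, provided $d>S/(b-C)$ and $d^2\ln d\le N$. Commitment to verification does not improve this order.

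## I. Introduction

An operator who pays for measurements must sometimes check that they were taken. If checking is costly and cannot be promised in advance, she checks only when she expects to recover the cost by withholding pay. A reputation system can help by placing more than one stage's pay at stake in each check.

Dobakhshari, Naghizadeh, Liu, and Gupta [1] examine this idea in a two-stage game with linearly weighted reputations. They find that giving weight to the past reduces both verification and falsification, but also lowers the operator's payoff. They leave other functional forms and longer horizons open.

The obstacle is linearity. Under a linear rule, each unit of pay is attached to one stage, so raising all the stakes raises the wage bill. A nonlinear rule can use the same unit of pay to secure several stages. This suggests a quantitative question: *how much does each degree of nonlinearity buy?* A payment has degree at most $d$ if it is a sum of terms that each involve at most $d$ stages. For example, applying a polynomial of degree $d$ to any linear reputation score gives such a payment.

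The obvious rule of degree $d$ releases a wage only after $d$ consecutive clean records. Its loss per stage is at least of order $1/d$. We show that order $1/d^2$ is attainable.

Several lines of work are related. Auditing without commitment is studied in [2], deferred compensation in [3], and approximate efficiency in repeated agency in [4]. Dynamic inspection is studied in [5], [6]. Ahmadzadeh [7] shows that promising a lighter future workload saves verification costs, and one of our constructions uses that idea. For one-shot problems, [8] compares linear and optimal contracts and defines polynomial contracts, [9] studies contracts with committed inspections, and [10] uses polynomial mechanisms to trade verification against bias. To our knowledge, the loss in a repeated verification game has not been determined as a function of the degree of the payment.

Our lower bounds use the sharp Markov inequality for monotone polynomials, due to Bernstein and Qazi [12], [13]. Our main construction uses Bernstein's extremal polynomial. Bounding sensitivity by symmetrization and Markov's inequality is an idea of Nisan and Szegedy [11].

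We make three contributions, all under the assumptions of Section II. First, for a class of history-dependent contracts, we express the equilibrium loss as the value of a one-player control problem. Second, we find the asymptotically optimal loss at degree $d$, including its constant, for mixed equilibria of the kind studied in [1]. Third, we find the order of the optimal loss when arbitrary Nash equilibria, or committed verification, are allowed. The theorems give the ranges of $d$ covered.

Section II describes the model, Section III states the results, and Section IV concludes. The longer proofs are in the Appendix.

## II. Model and Preliminaries

We use the stage game of [1] with two effort levels and no discounting. We omit the bonus for passing a verification, which is optimally zero in [1].

At each stage $k=1,\dots,N$, the sensor (he) reports full effort. Either he is truthful ($T$) and works, so that $x_k=1$, or he is non-truthful ($NT$) and shirks, so that $x_k=0$. Work costs him $b$ and gives the operator (she) a benefit $S$, which she does not observe during play.

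Without seeing $x_k$, the operator either verifies ($V$, $v_k=1$) at cost $C>0$, or does not ($NV$, $v_k=0$). Verification reveals $x_k$. As in [1], the *record* of the stage is the verified effort if there is one, and the reported effort otherwise:
$$z_k=1-v_k(1-x_k).$$
A record of $0$ is a *failure*.

**Assumption 1.** $S>b\ge2\kappa$, where $\kappa=\sqrt{SC}$.

This is stronger by a factor of two than the condition $b>\kappa$ in [1]. It implies $C<\kappa<b$.

**Assumption 2.** The operator commits to a total payment $P:\{0,1\}^N\to[0,\infty)$ that is nondecreasing in every record.

We call $P$ a *contract*. Its *degree* is that of the multilinear polynomial representing it. The payoffs are
$$U^S=P(z)-b\sum_kx_k,\qquad U^P=S\sum_kx_k-P(z)-C\sum_kv_k .$$
The *loss* is $(S-b)N-\mathbb E[U^P]$, the operator's shortfall relative to freely observable effort. The sensor can guarantee zero by shirking, so his participation constraint is automatic. Both assumptions hold throughout, and implicit constants depend only on $S,b,C$.

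A public history $H$ lists, for each past stage, whether it was unverified, passed, or failed. Let $p(H)$ and $q(H)$ be the probabilities of $V$ and $T$ after $H$. A history is *on path* if it has positive probability. A profile $(p,q)$ is a *public perfect equilibrium* if it is a Nash equilibrium after every public history.

**Remark 1.** Restricting attention to public strategies loses nothing. If the sensor conditions on his unverified efforts, let $q(H)$ be his conditional probability of working given $H$. This does not depend on the operator's strategy, because $H$ contains all her actions. Against each of her strategies, switching to $q$ preserves the joint law of each public history and the next action pair. It therefore preserves payoffs, best responses, and Nash equilibria.

A Nash equilibrium is a *spot-check equilibrium* if $p(H)<1$ and $q(H)>0$ at every on-path history. Every completely mixed equilibrium qualifies. Taking infima over contracts of degree at most $d\ge1$, we define

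- $L(N,d)$, the infimum of the loss over spot-check equilibria;
- $L^*(N,d)$, the infimum of the loss over all Nash equilibria.

Let $K_d=\lfloor(d+1)^2/4\rfloor$. The Bernstein–Qazi inequality [13, Theorem 1.2] states that $\|f'\|_\infty\le K_d\|f\|_\infty$ for every monotone polynomial $f$ of degree at most $d$ on $[-1,1]$.

**Lemma 1.** Let $P$ be a contract of degree at most $d$, extended multilinearly, and let $z\in\{0,1\}^N$. Write $z^{(k)}$ for $z$ with coordinate $k$ set to zero. Then, for $0\le\pi\le1$,
$$P((1-\pi)z)\ge(1-K_d\pi)P(z),\qquad \sum_k\big[P(z)-P(z^{(k)})\big]\le K_dP(z).$$

*Proof.* The polynomial $\varphi(t)=P(tz)$ is the expected payment when each one in $z$ is kept independently with probability $t$. Hence it is nonnegative and nondecreasing on $[0,1]$. Subtracting its midrange and rescaling the interval, the Bernstein–Qazi inequality gives
$$\varphi'\le K_d(\varphi(1)-\varphi(0))\le K_dP(z).$$
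Integration proves the first claim. The sum in the second claim equals $\varphi'(1)$. ∎

## III. Main Results

### A. The payoff matrix

We write records as words, so $y1$ is the record $y$ followed by a one. Suppose that the continuation payoffs $W^S$ and $W^P$ depend only on the record. They include all of $P$, but exclude past costs and benefits. The players then face the game in Table I.

**Table I.** Payoffs of the sensor and the operator after record $y$.

| | $V$ | $NV$ |
|---|---|---|
| $T$ | $W^S(y1)-b,\ \ W^P(y1)+S-C$ | $W^S(y1)-b,\ \ W^P(y1)+S$ |
| $NT$ | $W^S(y0),\ \ W^P(y0)-C$ | $W^S(y1),\ \ W^P(y1)$ |

The sensor's stake is $w=W^S(y1)-W^S(y0)$, and the operator's is $u=W^P(y0)-W^P(y1)$. If $w>b$ and $u>C$, best responses cycle, and the unique equilibrium is
$$p=b/w,\qquad q=1-C/u. \tag{1}$$

For a linear contract $P=\sum_kh_kz_k$ with all $h_k>b$, both stakes at stage $k$ equal $h_k$. That stage loses $h_k-b+SC/h_k$, which is increasing in $h_k$. This recovers the finding of [1] that instant payments are best. Their loss is $SC/b$ per stage, in the limit $h_k\downarrow b$.

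### B. Nash equilibria

For a nonlinear contract, the operator's stake is harder to control. Catching the sensor can weaken his later incentives, so she may prefer not to catch him. The following condition rules this out.

Call $P$ *$h$-regular* if deleting a failure and appending a clean record raises the payment by at least $h$:
$$P(y\,y'\,1)\ge P(y\,0\,y')+h\qquad\text{whenever }|y|+|y'|=N-1. \tag{2}$$

**Proposition 1.** Let $P$ be $h$-regular for some $h>b$. Then the game has a unique public perfect equilibrium. It is completely mixed, and its loss is
$$\max_{\pi}\ \mathbb E_\pi\Big[P(z)+2\kappa\sum_{k=1}^N\sqrt{\pi_k}\Big]-bN. \tag{3}$$
Here the maximum is over all laws of $z$, and $\pi_k$ is the conditional probability that $z_k=0$ given $z_1,\dots,z_{k-1}$.

The proof is in the Appendix.

Formula (3) replaces the game by an adversary who inserts failures. The adversary earns $2\kappa\sqrt{\pi_k}$ at each stage and bears the resulting fall in pay. A good contract must therefore fall steeply at small failure rates.

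For example, suppose that each wage $h$ is released only after $d$ consecutive clean records, with records beyond $N$ counted as clean. At a constant failure rate $\pi$, the expected payment is at least $hN(1-d\pi)$. Taking $\pi=SC/(hd)^2$ in (3) shows that the loss is at least $SCN/(bd)$.

### C. The polynomial reputation function

Let $\Phi_j$ be the Legendre polynomials, normalized by $\Phi_j(1)=1$. For integers $n\ge3$ and $\mu\ge2$, define
$$Q(t)=\sum_{j=0}^{n-1}(2j+1)\Phi_j(2t-1),\qquad g(t)=\frac1{n^2}\int_0^tQ(s)^2\,ds,$$
$$m=\mu n^2,\qquad r=1+\lceil2\mu\ln(1+2n^2)\rceil\le m .$$
The polynomial $g$ has degree $2n-1$. By orthogonality, it increases from $g(0)=0$ to $g(1)=1$.

Set $z_j=1$ for $j>N$. The reputation attached to stage $k$, and the total payment, are
$$R_k=h\,z_kz_{k+1}\cdots z_{k+r-1}\;g\Big(\frac{z_k+\dots+z_{k+m-1}}m\Big),\qquad P=\sum_{k=1}^NR_k. \tag{4}$$
The amount $R_k$ can be paid at stage $\min\{k+m-1,N\}$.

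The two factors have different roles. The factor $g$ makes an isolated failure cost about $n^2$ wages. The short product handles failures that occur close together, where $g$ may be nearly flat.

**Proposition 2.** For $h>b$, contract (4) is $h$-regular and has degree at most $2n-1+r$. The loss in its public perfect equilibrium is at most
$$(h-b)N+\frac{SC\,N}{b\,n^2(1-1/\mu)^2}+\frac{hr}2 .$$

The proof is in the Appendix.

### D. The optimal loss at a given degree

**Theorem 1.** Under Assumptions 1 and 2, the least loss over spot-check equilibria satisfies the following.

1. For all $N$ and $d$, $\displaystyle L(N,d)\ge\frac{SC\,N}{\max\{bK_d,\,2S\}}$.
2. If $d^2\ln d\le N$, then $L(N,d)=\Theta(N/d^2)$.
3. If $d\to\infty$ and $d^2\ln d=o(N)$, then
$$L(N,d)=(4+o(1))\,\frac{SC\,N}{b\,d^2}.$$

The upper bounds are achieved by contracts with a unique public perfect equilibrium.

The proof is in the Appendix.

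Thus degree $d$ divides the loss of instant payments by asymptotically $d^2/4$. No contract of that degree does better in a spot-check equilibrium, whatever its memory length or its dependence on time.

### E. Role of threats and commitment

Other equilibria can use the continuation play itself to reward and punish. The next result measures how much this adds.

**Theorem 2.** Under Assumptions 1 and 2, the following hold.

1. For every contract of degree at most $d$, every verification strategy, and every best response of the sensor, the loss is $\Omega(\min\{\sqrt N,N/d^2\})$.
2. If $d>S/(b-C)$ and $d^2\ln d\le N$, then
$$L^*(N,d)=\Theta\big(\min\{\sqrt N,\ N/d^2\}\big).$$

The proof is in the Appendix.

Part 1 does not require the operator to best respond, so it covers committed verification. Part 2 exhibits a plateau: a constant degree already achieves loss of order $\sqrt N$, and the order does not improve until $d$ passes $N^{1/4}$. From there on, within the stated range, contract (4) is order-optimal even for an operator who can commit.

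The plateau also shows that the spot-check restriction in Theorem 1 cannot be dropped. The equilibrium that we construct for the plateau uses off-path threats, which we do not claim to be sequentially rational.

## IV. Conclusion

Linear reputations do not help the operator in [1], but a modest degree of nonlinearity helps substantially. Under our assumptions, the optimal loss per stage in spot-check equilibria is asymptotically $4SC/(bd^2)$. Threats or commitment improve its order only when $d$ is small compared with $N^{1/4}$.

We have not determined the exact loss at a fixed small degree, or whether the plateau is attainable with credible threats. Continuous effort and the range $b<2\sqrt{SC}$ are also outside our results.

## Appendix

### Proof of Proposition 1

Set $J(z)=P(z)$ for words of length $N$. For shorter words, set
$$J(y)=\max_{0\le\pi\le1}\big\{2\kappa\sqrt\pi+(1-\pi)J(y1)+\pi J(y0)\big\}. \tag{5}$$
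By dynamic programming, (3) equals $J(\varnothing)-bN$.

We first show that
$$J(yy')\ge J(y0y')+h\qquad\text{for }|y|+|y'|\le N-1. \tag{6}$$
If $|y|+|y'|=N-1$, taking $\pi=0$ gives $J(yy')\ge P(yy'1)$, and (2) applies. For shorter words, expand both sides by (5) and apply the induction hypothesis to $y'1$ and $y'0$.

Let $u(y)=J(y1)-J(y0)$. If $u(y)\le\kappa$, the maximum in (5) is attained at $\pi=1$. Then $J(y)=J(y0)+2\kappa$, which contradicts (6) because $h>2\kappa$. Hence $u(y)>\kappa>C$. The maximum is therefore attained at $\sqrt\pi=\kappa/u(y)$, and
$$J(y)=J(y1)+SC/u(y). \tag{7}$$

We now show by backward induction that, after any public history with record $y$ of length $k$, the equilibrium is unique and has payoffs
$$W^S(y)=P(y1\cdots1)-b(N-k),\qquad W^P(y)=S(N-k)-J(y).$$
This holds for $k=N$. Suppose it holds at length $k+1$. By (2) with $y'=1\cdots1$, the sensor's stake is at least $h>b$. The operator's stake is $u(y)>C$. Thus Table I has the unique, completely mixed equilibrium (1).

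Evaluating the sensor's payoff at $T$ gives the formula for $W^S(y)$. Evaluating the operator's payoff at $NV$ gives $W^P(y1)+S-SC/u(y)$, which equals $W^P(y)$ by (7). The loss is $(S-b)N-W^P(\varnothing)=J(\varnothing)-bN$. ∎

### Proof of Proposition 2

Nonnegativity, monotonicity, and the degree bound are immediate from (4).

*Regularity.* Compare the words $y0y'$ and $yy'1$, both padded with ones. Terms of (4) that start in $y'$ agree in the two words. The term starting at the displayed zero vanishes, while the last term for $yy'1$ equals $h$.

It remains to compare terms that start in $y$. Inserting a zero cannot reduce the number of zeros in a window of fixed length, since at most one symbol is pushed out. Hence neither factor in (4) increases. This proves (2).

*The cost of one failure.* Let $\eta=1-g(1-1/m)$. On $[-1,1]$ we have $|\Phi_j|\le1$ and $|\Phi_j'|\le j(j+1)/2$. Therefore $|Q|\le Q(1)=n^2$ and $|Q'|\le n^4$ on $[0,1]$. It follows that $n^2(1-1/\mu)\le Q\le n^2$ on $[1-1/m,1]$, and so
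$$n^2(1-1/\mu)^2\le\eta m\le n^2,\qquad \frac1{4\mu}\le\eta\le\frac12. \tag{8}$$

*A pathwise bound on (3).* For $j\ge1$, define
$$a_j=h\Big(\frac12+\eta\big(\min\{j,m\}-1\big)\Big),\qquad e_j=\frac{\kappa^2}{a_j}-\frac{\kappa^2}{a_m}.$$
Let $j_k$ be $k$ minus the time of the last failure before $k$, taking that time to be $0$ if there is none. Then $j_k$ is determined by $z_1,\dots,z_{k-1}$. Since $2\kappa\sqrt{\pi_k}\le\kappa^2/a_{j_k}+\pi_ka_{j_k}$, we obtain
$$J(\varnothing)\le\max_z\sum_{k=1}^N\Big[R_k+\frac{\kappa^2}{a_{j_k}}+(1-z_k)a_{j_k}\Big]. \tag{9}$$

We have $e_j=0$ for $j\ge m$. Since $\kappa\le h/2$, we also have $0\le e_j\le h/(2+4\eta(j-1))\le h/2$. Comparison with an integral, followed by (8), gives
$$\sum_{j\ge1}e_j\le\frac h2+\frac h{4\eta}\ln(1+2\eta m)\le\frac h2+h\mu\ln(1+2n^2)\le\frac{hr}2 .$$
Consequently,
$$\sum_{j\le s}e_j\le\frac h2\min\{s,r\}. \tag{10}$$

Split $z$ into segments of the form $1^{s-1}0$, followed by a possibly empty run of ones. Consider a segment of length $s$, and put $t=\min\{s,r\}$ and $t'=\min\{s,m\}$.

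The last $t$ wages of the segment vanish. The preceding $t'-t$ wages are each at most $h(1-\eta)$. Thus its wages total at most $hs-ht-h\eta(t'-t)$. Since $\eta\le1/2$,
$$a_s=h\Big(\frac12+\eta(t-1)\Big)+h\eta(t'-t)\le\frac{ht}2+h\eta(t'-t).$$
Together with (10), this shows that the segment contributes at most $s(h+\kappa^2/a_m)$ to (9). By (10), the final run exceeds the same rate by at most $hr/2$ in total. Therefore
$$J(\varnothing)\le hN+\kappa^2N/a_m+hr/2 .$$
Finally, $a_m\ge h\eta m\ge bn^2(1-1/\mu)^2$, and Proposition 1 gives the claim. ∎

### Proof of Theorem 1

*Lower bound.* Fix a contract of degree at most $d$ and a spot-check equilibrium. Put
$$\sigma=\max\{bK_d,2S\},\qquad \pi=SC/\sigma^2,\qquad \ell=\sqrt{SC\pi}=SC/\sigma\le C/2 .$$
Let $P_\pi(y)$ be the expected payment when $y$ is completed by independent records, each equal to zero with probability $\pi$.

We claim that at every on-path history $H$, of length $k$ and with record $y$, the operator's continuation payoff satisfies
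$$W^P(H)\le(N-k)(S-2\ell)-P_\pi(y). \tag{11}$$
This is an equality for $k=N$. For the induction step, write
$$\varepsilon=1-q(H),\qquad u=P_\pi(y1)-P_\pi(y0)\ge0,\qquad B=(N-k-1)(S-2\ell)-P_\pi(y1).$$

The sensor works with positive probability, so $p(H)>0$. Thus the operator uses both actions, and each gives her $W^P(H)$. Applying the induction hypothesis to the on-path successors of $H$ yields
$$W^P(H)\le B+S-\varepsilon S+\min\{0,\varepsilon u-C\}.$$
Since $P_\pi(y)=P_\pi(y1)-\pi u$, it suffices to show that
$$-\varepsilon S+\min\{0,\varepsilon u-C\}\le\pi u-2\ell .$$

- *Case I: $\varepsilon\le\pi$.* The left side is at most $\pi u-C\le\pi u-2\ell$.
- *Case II: $\varepsilon>\pi$.* The minimum is at most $(\pi/\varepsilon)(\varepsilon u-C)$. The left side is then at most $\pi u-(\varepsilon S+\pi C/\varepsilon)\le\pi u-2\ell$.

This proves (11).

Because $q>0$ on path, always working is a best response for the sensor. His equilibrium payoff is nonnegative, so $P(1\cdots1)\ge bN$. Also $bK_d\pi\le\ell<b$. Lemma 1 therefore gives
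$$P_\pi(\varnothing)\ge(1-K_d\pi)bN\ge(b-\ell)N .$$
By (11), $\mathbb E[U^P]\le(S-b-\ell)N$. This proves part 1, and with it the lower bounds in parts 2 and 3.

*Upper bounds.* Given $d$ and $\mu$, set $r_0=1+\lceil2\mu\ln(1+2d^2)\rceil$ and $n=\lfloor(d-r_0)/2\rfloor$. If $n\ge3$, then $r\le r_0$, so contract (4) has degree at most $d$. Letting $h\downarrow b$ in Proposition 2 gives
$$L(N,d)\le\frac{SC\,N}{bn^2(1-1/\mu)^2}+\frac{br_0}2 .$$

For part 2, take $\mu=2$. For all large $d$, the bound is $O(N/d^2+\ln d)=O(N/d^2)$. For the finitely many remaining $d$, use $P=h\sum_kz_k$.

For part 3, let $\mu\to\infty$ slowly enough that $\mu\ln d=o(\min\{d,N/d^2\})$. Then $n\sim d/2$ and $r_0=o(N/d^2)$. ∎

### Proof of Theorem 2

**Part 1.** Let $f=\sum_k(1-x_k)$, $F=\mathbb E[f]$, $A=\mathbb E[\sum_kv_k]$, and $\rho=\mathbb E[U^S]\ge0$. The loss equals
$$\mathcal L=(S-b)F+CA+\rho. \tag{12}$$

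Always working is available to the sensor, so $\mathbb E[P(1\cdots1)-P(z)]\le bF$. Also $\mathbb E[P(z)]\le bN+\rho$. Define
$$w_k=P(z_1\cdots z_{k-1}\,1\,1\cdots1)-P(z_1\cdots z_{k-1}\,0\,1\cdots1).$$
By monotonicity, $0\le w_k\le[P(1\cdots1)-P(z)]+[P(z)-P(z^{(k)})]$. Lemma 1 then gives
$$\sum_k\mathbb E[w_k]\le\frac{bN\lambda}4,\qquad\text{where }\lambda=4F+4K_d\Big(1+\frac\rho{bN}\Big). \tag{13}$$

Let $H_k$ be the public history after stage $k$, and consider the martingale $F_k=\mathbb E[f\mid H_k]$. Write $p_k=p(H_{k-1})$ and $q_k=q(H_{k-1})$.

Fix an on-path $H_{k-1}$ with record $y$ and $q_k>0$. Then $p_k>0$. Let $F_k^+$ be the value of $F_k$ after a passed verification. After such a pass, the sensor's continuation payoff is at most
$$P(y11\cdots1)-b(N-k)+bF_k^+ .$$
After a failure, he can secure $P(y01\cdots1)-b(N-k)$ by always working. Since shirking at stage $k$ is not profitable, $b\le p_k(w_k+bF_k^+)$. Multiplying by $q_k/b$ gives
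$$q_k\le p_kw_k/b+\mathbb E[v_kF_k\mid H_{k-1}]. \tag{14}$$
This also holds when $q_k=0$.

Let $\tau$ be the first $k$ with $F_k>\lambda$, or $\infty$ if there is none. Call stage $k$ *good* if $k\le\tau$ and $w_k\le b\lambda$. This event is determined by $H_{k-1}$.

Doob's maximal inequality gives $\Pr(\tau\le N)\le F/\lambda\le1/4$. Together with (13), this shows that at most $N/2$ stages fail to be good in expectation. Summing (14) over the good stages and taking expectations,
$$\frac N2-F\le2\lambda A+\mathbb E[F_\tau;\tau\le N]\le2\lambda A+F. \tag{15}$$

By (12), each of $F$, $A$, and $\rho$ is $O(\mathcal L)$. If $\mathcal L>\sqrt N$, there is nothing to prove. Otherwise $\lambda=O(\mathcal L+d^2)$, and (15) gives $N=O(\mathcal L^2+d^2\mathcal L)$. This proves part 1.

**Part 2.** By part 1 and Theorem 1, it suffices to construct, for large $N$, a Nash equilibrium with loss $O(\sqrt N)$. In this proof, set
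$$r=\lfloor S/(b-C)\rfloor+1\le d,\qquad \theta=r(b-C)-S>0,\qquad\Lambda=\lceil\sqrt N\rceil .$$

*The contract.* Let $M$ be a sufficiently large constant integer multiple of $\Lambda$. Divide the horizon into three phases.

- Phase I has $I>\Lambda$ blocks of $r$ stages. Each block pays $rb$ times the product of its records.
- Phase II has $M$ stages, each paying $bz_k$.
- Phase III has $M'\in[M,M+r)$ stages, each paying $Cz_k$.

This contract is nonnegative and monotone, and has degree $r$.

*Play in Phases II and III.* In Phase II, prescribe $p=1$ and $q=1-C/b$. In Phase III, prescribe $(NT,NV)$. These are equilibria of the respective stage games, and play ignores the outcomes of these stages. Over the two phases, the sensor receives $CM'$ and the operator receives
$$M(1-C/b)(S-b)-C(M+M').$$

*Play in Phase I.* A block is *normal* unless it has been declared a *penalty* block.

In a normal block $i\le I-\Lambda$, the players mix, with probabilities given below, until the first failure. After a failure, they play $(T,V)$ for the rest of the block, and the next $\Lambda$ blocks are penalty blocks. A penalty block consists of one stage of $(NT,V)$ followed by $r-1$ stages of $(T,V)$. In a normal block $i>I-\Lambda$, they play $(T,V)$ throughout.

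A normal block in which the sensor always works gives him zero. A failure in a mixed stage therefore costs him $rb+\Lambda(r-1)b$. Verifying with probability $1/(r+\Lambda(r-1))$ makes him indifferent.

A penalty block gives the operator $(r-1)S-rC=r(S-b)+\theta$. Let $D_i$ be her expected loss over blocks $i,\dots,I$ when block $i$ is normal. Then $D_i=(I+1-i)rC$ for $I-\Lambda<i\le I+1$. For $i\le I-\Lambda$, define the shirking probability $\varepsilon_{ij}$ at stage $j$ of block $i$ by the backward recursion
$$u_{ij}=rb-(r-j)C+S\sum_{j'>j}\varepsilon_{ij'}+\Lambda\theta+D_{i+1}-D_{i+1+\Lambda},$$
$$\varepsilon_{ij}=C/u_{ij},\qquad D_i=D_{i+1}+S\sum_j\varepsilon_{ij}.$$

Here $u_{ij}$ is her continuation payoff after a failure minus that after a clean record. Thus $\varepsilon_{ij}$ makes her indifferent, and evaluating her payoff at $NV$ justifies the formula for $D_i$.

Inductively, $D_i$ is nonincreasing in $i$, so $u_{ij}>\max\{C,\Lambda\theta\}$. Hence the probabilities are valid, and
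$$D_1\le\Lambda rC+\frac{SC\,N}{\Lambda\theta}=O(\Lambda),$$
with a constant that does not depend on $M$.

*Deviations.* Only the stages of Phase I with pure prescribed actions remain to be checked. They all prescribe $V$, so any unilateral deviation is public. In the comparisons below we omit the pay for completed blocks.

If the sensor deviates, the operator verifies at every later stage. He then obtains at most $rb$. Compliance gives him at least $CM-(\Lambda+1)rb$.

If the operator deviates, the sensor shirks at every later stage. She then obtains at most $S-C(M+M')$. Compliance gives her at least
$$-r(b+C)-D_1+M(1-C/b)(S-b)-C(M+M').$$

When $M/\Lambda$ is a large enough constant, neither deviation is profitable. By backward induction, each player's strategy is a best response to the other's. The loss is $D_1+O(M)=O(\sqrt N)$. ∎

## References

[1] D. G. Dobakhshari, P. Naghizadeh, M. Liu, and V. Gupta, "A reputation-based contract for repeated crowdsensing with costly verification," arXiv:1611.09763, 2016.

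[2] F. Khalil, "Auditing without commitment," *RAND Journal of Economics*, vol. 28, 1997.

[3] E. P. Lazear, "Agency, earnings profiles, productivity, and hours restrictions," *American Economic Review*, vol. 71, 1981.

[4] R. Radner, "Repeated principal-agent games with discounting," *Econometrica*, vol. 53, 1985.

[5] B. von Stengel, "Recursive inspection games," *Mathematics of Operations Research*, vol. 41, 2016.

[6] F. Varas, I. Marinovic, and A. Skrzypacz, "Random inspections and periodic reviews: Optimal dynamic monitoring," *Review of Economic Studies*, vol. 87, 2020.

[7] A. Ahmadzadeh, "Trust with evidence," Toulouse School of Economics Working Paper 1764, 2026.

[8] P. Dütting, T. Roughgarden, and I. Talgam-Cohen, "Simple versus optimal contracts," arXiv:1808.03713, 2018.

[9] T. Ezra, S. Leonardi, and M. Russo, "Contract design beyond hidden-actions," arXiv:2402.16553, 2024.

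[10] R. Meir, J. Wagner, and O. Ben-Porat, "Truthful reporting of competence with minimal verification," arXiv:2602.14076, 2026.

[11] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.

[12] M. A. Qazi, "On polynomials monotonic on the unit interval," *Analysis*, vol. 21, pp. 129–134, 2001.

[13] O. Klurman, "V. Markov's problem for monotone polynomials," arXiv:1205.0846, 2012.
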